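\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{Definition}[theorem]{Definition}
\newcommand{\cB}{\mathcal B}
\newcommand{\muh}{\mu_{\mathrm h}}
\newcommand{\mul}{\mu_{\mathrm l}}

\begin{document}

\title{Sharp bounds on the gap between two convergence criteria for the variable-assignment Lopsided Lov\'{a}sz Local Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shearer's criterion is the best form of the Lopsided Lov\'asz Local Lemma that uses only the probabilities of the bad-events and their lopsidependency graph. Harris showed that his orderability criterion for the Moser--Tardos algorithm can hold on $k$-SAT instances where Shearer's criterion fails. Measured by how far the probabilities must be scaled down to restore Shearer's criterion, the gap in those examples is a factor $1+O(1/k)$.

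We determine how large this factor can be. For balanced instances, in which the values demanded of each variable carry equal total probability, its supremum is exactly $2$. This is approached by $k$-CNF formulas in which all literals occur equally often. For equiprobable bad-events with imbalance at most $\beta$, we characterize the supremum exactly for every $\beta$; it is $(4+o(1))\sqrt\beta/\ln\beta$ as $\beta\to\infty$. For arbitrary $k$-CNF formulas under the uniform distribution, it is $(1+o(1))2^k/(k\ln 2)$.

We also give formulas which satisfy the orderability criterion under the uniform distribution, yet violate Shearer's criterion under every product distribution with marginals at least $2k2^{-k/2}$ away from $0$ and $1$.
\end{abstract}

\section{Introduction}

The Lov\'asz Local Lemma \cite{EL} gives conditions under which all members of a finite family $\cB$ of ``bad'' events can be avoided at once. Its lopsided form (LLLL) \cite{ES} allows positive correlation to take the place of independence. Formally, a graph $G$ on $\cB$ is a \emph{lopsidependency graph} if conditioning on the avoidance of any set of non-neighbors of $B$ (other than $B$ itself) does not increase the probability of $B$. We write $N(B)$ for the set of neighbors of $B$, and call a set of pairwise non-adjacent vertices \emph{stable}.

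Given $\vec q\in(0,1)^{\cB}$ and $S\subseteq\cB$, put
\[
Z(S)=\sum_{\text{stable }T\subseteq S}\ \prod_{B\in T}(-q_B).
\]
We say that \emph{Shearer's criterion is satisfied} by $G,\vec q$ if $Z(S)>0$ for all $S\subseteq\cB$, and that it is \emph{violated} otherwise.

\begin{theorem}[Shearer \cite{Shearer}; see \cite{SS,HV} for this form]
Shearer's criterion is satisfied by $G,\vec q$ if and only if every family of events with probabilities $\vec q$ and lopsidependency graph $G$ is avoided with positive probability.
\end{theorem}

The criterion is preserved when entries of $\vec q$ are lowered or edges of $G$ are deleted. It follows from the \emph{symmetric} condition $e(d+1)\max_Bq_B\le1$, where $d$ is the maximum degree of $G$. It also follows from the \emph{asymmetric} condition that some $x:\cB\to(0,1)$ satisfies
\begin{equation}\label{asym}
q_B\le x(B)\prod_{A\in N(B)}(1-x(A))\qquad\text{for all }B\in\cB .
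\end{equation}

\subsection{The variable-assignment LLLL}

An \emph{instance} consists of independent discrete variables $X_i$ and a finite set $\cB$ of bad-events, each a conjunction of \emph{demands} $X_i=j$. We write $p_B=\Pr(B)$ and assume $p_B>0$. Let $\cB_{ij}$ be the set of bad-events which demand $X_i=j$, and let
\[
N_{ij}=\bigcup_{c\ne j}\cB_{ic}.
\]
The events of $\cB_{ij}$ \emph{disagree on $i$} with those of $N_{ij}$.

From now on $G$ is the canonical lopsidependency graph, in which two events are adjacent when they disagree on some variable. Disagreeing events are disjoint, so every lopsidependency graph contains $G$. Hence all violations of Shearer's criterion proved below persist for every choice of graph.

A \emph{$k$-CNF formula} is a set of clauses, each on $k$ distinct boolean variables. We identify a clause with the event that it is false. Unless we say otherwise, the variables are uniform on $\{0,1\}$, so that $p_B=2^{-k}$.

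\subsection{The Moser--Tardos algorithm}

The algorithm of Moser and Tardos \cite{MT} samples all the variables, and then repeatedly resamples the variables of some bad-event that currently holds. Kolipaka and Szegedy \cite{KS} proved that it converges under Shearer's criterion. Harris \cite{H1} found a condition of another kind, which looks at the variables on which events disagree.

\begin{Definition}
A set $Y\subseteq\cB$ is \emph{orderable} to $B$ if its elements can be listed so that each one disagrees with $B$ on a variable where no earlier one does. The empty set is orderable. The instance satisfies the \emph{orderability criterion} if some $\mu:\cB\to[0,\infty)$ satisfies
\begin{equation}\label{ord}
\mu(B)\ge p_B\Bigl(\mu(B)+\sum_{Y\text{ orderable to }B}\ \prod_{A\in Y}\mu(A)\Bigr)\qquad\text{for all }B\in\cB .
\end{equation}
\end{Definition}

\begin{theorem}[\cite{H1}]
Under \eqref{ord}, the Moser--Tardos algorithm terminates with probability $1$, and it resamples each $B$ at most $\mu(B)$ times in expectation.
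\end{theorem}

The work closest to ours is the comparison of the two criteria by Harris \cite{H2}. He considers $k$-CNF formulas in which each literal occurs at most $L$ times. The orderability criterion holds for all of them when $L\le(2^k-1)(1-1/k)^{k-1}/k$, whereas Shearer's criterion fails for some of them at $L=2^k/(ek)+O(2^k/k^3)$. The two thresholds differ by $\Theta(2^k/k^2)$, but their ratio tends to $1$. In fact, all these formulas meet the symmetric condition once their probabilities are divided by $1+O(1/k)$.

There is also a line of work on the ordinary dependency graph. Shearer's criterion is not tight there for events determined by independent variables \cite{KS,HLLWX}. He, Li and Sun \cite{HLS} showed that the Moser--Tardos algorithm goes beyond it on every non-chordal graph; the explicit gaps they obtain on three lattices are below $10^{-21}$. The hierarchies of \cite{KSX,AKZ} approach Shearer's criterion from the inside. To our knowledge, the largest possible advantage of the orderability criterion has not been determined before.

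\subsection{Our results}

Suppose that the orderability criterion holds. We ask for which $\lambda$ Shearer's criterion must be satisfied by $\lambda\vec p$, and we think of $1/\lambda$ as the gap between the criteria. The answer is governed by the following parameter.

\begin{Definition}
The \emph{load} of the demand $X_i=j$ is $\sum_{B\in\cB_{ij}}p_B$. The \emph{imbalance} of an instance is the largest ratio between two nonzero loads of the same variable. The instance is \emph{balanced} if its imbalance is $1$.
\end{Definition}

For instance, a $k$-CNF formula is balanced if each variable occurs equally often with the two signs. This is the case in which the distributions used in \cite{GST,H1}, which are biased according to occurrence counts, become uniform.

\begin{theorem}\label{thm-bal}
\begin{enumerate}
\item If a balanced instance satisfies the orderability criterion, then Shearer's criterion is satisfied by $\vec p/2$.
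\item For all large $k$, there is a $k$-CNF formula in which every literal occurs in exactly $\lfloor 2^k(2\ln k-3\ln\ln k)/k\rfloor$ clauses, the orderability criterion holds, and Shearer's criterion is violated by $\bigl(\frac12+\frac{\ln\ln k}{\ln k}\bigr)\vec p$.
\end{enumerate}
\end{theorem}

The first part allows arbitrary domains, probabilities and event sizes. For balanced formulas, it says that the orderability criterion is worth at most one extra literal per clause.

For general imbalance, consider the inequality
\begin{equation}\label{key}
e^{\lambda v}\bigl(1-e^{-\lambda u}\bigr)\le 1-\sqrt{\frac{1-uv}{1+u}} .
\end{equation}
For $\beta\ge1$, let $\kappa(\beta)$ be the largest $\lambda\ge0$ such that \eqref{key} holds for all $u,v\ge0$ with $u=\beta v$ and $uv<1$. We will see that
\[
\kappa(1)=\frac12,\qquad \kappa(\beta)\ge\frac{\ln(1+\sqrt\beta)}{2\sqrt\beta},\qquad \kappa(\beta)\sim\frac{\ln\beta}{4\sqrt\beta}\quad\text{as }\beta\to\infty .
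\]

\begin{theorem}\label{thm-beta}
Let $\beta\ge1$.
\begin{enumerate}
\item If an instance with equiprobable bad-events and imbalance at most $\beta$ satisfies the orderability criterion, then Shearer's criterion is satisfied by $\kappa(\beta)\vec p$.
\item For each $\lambda\in(\kappa(\beta),1]$ and all large $k$, there is a $k$-CNF formula with imbalance at most $\beta$ and no pure literals, for which the orderability criterion holds and Shearer's criterion is violated by $\lambda\vec p$.
\end{enumerate}
\end{theorem}

With no restriction on the imbalance, the gap is exponential in $k$.

\begin{theorem}\label{thm-cnf}
Fix $c>0$, let $k$ be sufficiently large, and put $\lambda=c\,k2^{-k}\ln2$.
\begin{enumerate}
\item If $c<1$, then $\lambda\vec p$ satisfies Shearer's criterion for every $k$-CNF formula which satisfies the orderability criterion.
\item If $c>1$, then $\lambda\vec p$ violates Shearer's criterion for some $k$-CNF formula which satisfies the orderability criterion.
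\end{enumerate}
\end{theorem}

The separation in \cite{H2} keeps the distribution fixed, since the LLLL applies trivially to a point mass on a satisfying assignment. Our next result lets the distribution depend on the formula in any way, as long as it is a product distribution whose marginals are not exponentially close to $0$ or $1$.

\begin{theorem}\label{thm-bias}
For each $k\ge4$ there is a $k$-CNF formula which satisfies the orderability criterion under the uniform distribution and has the following property. Let $\epsilon,\lambda\in(0,1]$ satisfy $\lambda\epsilon^2\ge4k^22^{-k}$. Let $\vec p$ be the vector of bad-event probabilities under any product distribution with all marginals in $[\epsilon,1-\epsilon]$. Then Shearer's criterion is violated by $\lambda\vec p$.
\end{theorem}

Finally, Section~\ref{sec-L} finds the exact range of $L$ for which Shearer's criterion covers all formulas with at most $L$ occurrences per literal.

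Our results compare the two criteria on the same instance. They give no new bound on the number of occurrences that guarantees satisfiability, which is known asymptotically \cite{GST}. They also do not limit what the algorithm itself may achieve beyond \eqref{ord}.

\paragraph{Method.} Informally, take an event whose demand on a variable has load $v$, while the opposite demand has load $u$. This variable multiplies the weight of the event by about $(1+u)/(1-uv)$ in \eqref{ord}. In the recursion for $Z$ at $\lambda\vec p$, the corresponding factor is about $1/(1-e^{\lambda v}(1-e^{-\lambda u}))$. Inequality \eqref{key} says that the second factor is at most the \emph{square root} of the first.

We prove that this relation propagates through the whole instance. Conversely, if it fails at one pair of loads, the failure can be amplified. The reason is that a balanced variable of small load $\delta$ can absorb a factor of order $\delta^{-2}$ on one side under \eqref{ord}, but only about $\delta^{-1}\ln(1/\delta)$ under Shearer's criterion.

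Induction on ratios of stable set polynomials is the standard method of \cite{Shearer,SS,HV}. Treating a dense subgraph as one unit is in the spirit of \cite{KSX}, and complete bipartite blocks are the basis of the construction in \cite{H2}. Geometric averaging within the recursion appears, for a different purpose, in \cite{AKZ}.

\section{Stable sets and orderable sets}

We will use two elementary identities. The polynomial $Z$ is multiplicative over connected components, and for $A\notin T$ we have
\begin{equation}\label{del}
Z(T\cup\{A\})=Z(T)-q_AZ(T-N(A)).
\end{equation}
The next proposition handles all the events involving one variable.

\begin{proposition}\label{prop-var}
Fix a variable $i$ and a set $S\subseteq\cB$. Put $S_c=S\cap\cB_{ic}$ and $R=S-\bigcup_cS_c$. Then
\begin{equation}\label{split}
Z(S)=Z(R)+\sum_c\bigl(Z(R\cup S_c)-Z(R)\bigr).
\end{equation}
Suppose that $Z(R)>0$, and that $Z(R\cup S_c)\ge\alpha_cZ(R)$ with $\alpha_c\in(0,1]$ for each $c$. Then for each $j$,
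\[
Z(S)\ge Z(S-N_{ij})\Bigl(1-\sum_{c\ne j}\frac{1-\alpha_c}{\alpha_j}\Bigr).
\]
\end{proposition}
\begin{proof}
A stable set meets at most one of the sets $S_c$, which gives \eqref{split}. Hence $Z(S)\ge Z(R\cup S_j)-Z(R)\sum_{c\ne j}(1-\alpha_c)$. Now use $Z(R)\le Z(R\cup S_j)/\alpha_j$ and $R\cup S_j=S-N_{ij}$.
\end{proof}

Given $\mu$, write $\mu(S)=\sum_{A\in S}\mu(A)$ and
\[
H(B,T)=\sum_{\substack{Y\subseteq T\\ Y\text{ orderable to }B}}\ \prod_{A\in Y}\mu(A).
\]
Thus \eqref{ord} reads $(1-p_B)\mu(B)\ge p_BH(B,\cB)$. It forces $p_B<1$ and $\mu(B)\ge p_B$. Single neighbors are orderable, so $H(B,T)\ge1+\mu(T\cap N(B))$.

\begin{proposition}\label{prop-H}
If $B\in\cB_{ij}$, then $H(B,T)\ge\bigl(1+\mu(T\cap N_{ij})\bigr)H(B,T-N_{ij})$.
\end{proposition}
\begin{proof}
No member of an orderable set $Y\subseteq T-N_{ij}$ disagrees with $B$ on $i$. So $Y$ stays orderable when any one element of $T\cap N_{ij}$ is placed at the end of its list. All the resulting sets are distinct.
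\end{proof}

We next record the properties of $\kappa$.

\begin{proposition}\label{prop-kappa}
\begin{enumerate}
\item We have $\kappa(\beta)\le1/2$, and $\kappa(1)=1/2$.
\item For $\lambda=\kappa(\beta)$, inequality \eqref{key} holds whenever $0\le u\le\beta v$, $v\le1$ and $uv<1$.
\item We have $\kappa(\beta)\ge\ln(1+\sqrt\beta)/(2\sqrt\beta)$, and $\kappa(\beta)\sim\ln\beta/(4\sqrt\beta)$ as $\beta\to\infty$.
\end{enumerate}
\end{proposition}
\begin{proof}
The left side of \eqref{key} is continuous and nondecreasing in $\lambda$, and vanishes at $\lambda=0$. As $u=\beta v\to0$, the two sides are $\lambda u+O(u^2)$ and $u/2+O(u^2)$. So $\kappa(\beta)$ is well defined and at most $1/2$. For $u=v$ and $\lambda=1/2$, the inequality reads $e^{u/2}-1\le1-\sqrt{1-u}$. This follows by integrating $e^{u/2}\le(1-u)^{-1/2}$.

Now fix $u>0$ and $\lambda\le1/2$, and put $s=\sqrt{(1-uv)/(1+u)}$. For $0\le v\le1$ with $uv<1$,
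\[
\frac{d}{dv}\ln(1-s)=\frac{1+s}{2s(1+v)}\ge\frac12 ,
\]
because $sv\le1$. Hence \eqref{key} remains true when $v$ is increased within this range. Starting from $v=u/\beta$ proves the second part.

For $\lambda=\ln(1+\sqrt\beta)/(2\sqrt\beta)$, concavity gives $\lambda u\le\frac12\ln(1+u)$ for $u\le\sqrt\beta$. This is \eqref{key} at $v=0$. Increasing $v$ to $u/\beta$ proves the lower bound on $\kappa(\beta)$. In the other direction, \eqref{key} implies $e^{-\lambda u}\ge s$. Taking $u=c\sqrt\beta$ with $c<1$ gives
\[
\kappa(\beta)\le\frac{1}{2c\sqrt\beta}\ln\frac{1+\sqrt\beta}{1-c^2}.
\]
Let $\beta\to\infty$ and then $c\to1$.
\end{proof}

\section{From orderability to Shearer's criterion}

In this section we prove the first parts of Theorems~\ref{thm-bal} and~\ref{thm-beta}. Fix $\beta\ge1$ and let $\lambda=\kappa(\beta)\le1/2$. We begin with a numerical lemma, which will be applied to two values of one variable. For a set $U$, we write $p(U)$ and $w(U)$ for the sums of $p_A$ and $w_A$ over $A\in U$.

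\begin{lemma}\label{lem}
Let $U,V$ be disjoint nonempty finite sets, and let $0<p_A\le w_A$ for $A\in U\cup V$. Put $u=w(U)$ and $v=w(V)$. Suppose that $uv<1$ and that
\begin{equation}\label{hyp}
\frac1\beta\le\frac{p(U)}{p(V)}\le\beta,\qquad \max_{A\in U}p_A\le p(V),\qquad \max_{A\in V}p_A\le p(U).
\end{equation}
Then each $\tau_A=\lambda\sqrt{p_A(1-p_A)w_A}$ lies in $[0,1/2]$. Moreover, for $U'\subseteq U$, the quantities
\[
a=w(U'),\qquad \alpha=\prod_{A\in U'}(1-\tau_A),\qquad \gamma=\prod_{A\in V}(1-\tau_A),\qquad W=\frac{1+v}{1-uv}
\]
satisfy
\begin{equation}\label{lemeq}
\frac{1-\alpha}{\gamma}\le1-\frac1{\sqrt{1+aW}} .
\end{equation}
\end{lemma}
\begin{proof}
Put $t_A=\sqrt{p_Aw_A}$, so that $p_A\le t_A\le w_A$. By \eqref{hyp} we have $t_A^2\le uv<1$, and hence $p_A<1$ and $\tau_A\le1/2$. Using $-\ln(1-\tau)\le\tau+\tau^2$ on $[0,1/2]$ and $\lambda\le1/2$, we get
\begin{equation}\label{one}
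-\ln(1-\tau_A)\le\lambda t_A\Bigl(1-\frac{p_A}2\Bigr)+\lambda^2p_Aw_A\le\lambda\bigl(t_A+\lambda p_A(w_A-t_A)\bigr)\le\lambda w_A .
\end{equation}
In particular, $\alpha\ge e^{-\lambda a}$ and $\gamma\ge e^{-\lambda v}$. Since $1+aW\ge(1+a)/(1-av)$, inequality \eqref{lemeq} is implied by
\begin{equation}\label{strong}
\frac{1-\alpha}{\gamma}\le1-\sqrt{\frac{1-av}{1+a}} .
\end{equation}

\emph{Case 1: $v\le1$ and $a\le\beta v$.} Here $(1-\alpha)/\gamma\le e^{\lambda v}(1-e^{-\lambda a})$, and Proposition~\ref{prop-kappa}(2) gives \eqref{strong}.

\emph{Case 2: $v\le1$ and $a>\beta v$.} Put $\tilde u=\sqrt{\beta av}$ and $\tilde v=\sqrt{av/\beta}$. Then
\[
\tilde u=\beta\tilde v,\qquad \tilde u\tilde v=av<1,\qquad \tilde u\le a,\qquad \tilde v\ge v .
\]
By Cauchy--Schwarz, $\sum_{A\in U'}t_A\le\sqrt{p(U)a}\le\tilde u$. Sum the penultimate bound in \eqref{one} over $U'$, using $p_A\le v$. This gives
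\[
-\frac{\ln\alpha}{\lambda}\le(1-\lambda v)\sum_{A\in U'}t_A+\lambda av\le\tilde u\bigl(1+\lambda(\tilde v-v)\bigr).
\]
Since $1-e^{-\theta x}\le\theta(1-e^{-x})$ for $\theta\ge1$ and $x\ge0$, it follows that
\[
\frac{1-\alpha}\gamma\le e^{\lambda v}\bigl(1+\lambda(\tilde v-v)\bigr)\bigl(1-e^{-\lambda\tilde u}\bigr)\le e^{\lambda\tilde v}\bigl(1-e^{-\lambda\tilde u}\bigr)\le1-\sqrt{\frac{1-av}{1+\tilde u}} .
\]
The last step is the definition of $\kappa(\beta)$. As $\tilde u\le a$, this proves \eqref{strong}.

\emph{Case 3: $v>1$.} Now $a\le u<1$. The hypotheses are symmetric in $U$ and $V$, so the first two cases apply with their roles exchanged, taking all of $V$ as the subset. Since $\alpha\ge\prod_{A\in U}(1-\tau_A)$, inequality \eqref{strong} then gives $(1-\gamma)/\alpha\le1-W^{-1/2}$. Equivalently, $g=\alpha+\gamma-1$ satisfies $g\ge\alpha/\sqrt W>0$.

Put $E=1/\alpha-1$. By convexity, $E\le e^{a/2}-1\le2a/3$. Also
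\[
\frac\gamma g=1+\frac{1-\alpha}{g}\le1+E\sqrt W .
\]
Inequality \eqref{lemeq} is equivalent to $(\gamma/g)^2\le1+aW$, so it is enough to show that $2E/\sqrt W+E^2\le a$. Since $v>1$, we have $W\ge2/(1-a)$, and thus $2/\sqrt W\le\sqrt2(1-a/2)$. Therefore
\[
\frac{2E}{\sqrt W}+E^2\le E\Bigl(\sqrt2-\frac a{\sqrt2}+\frac{2a}3\Bigr)\le\sqrt2E\le\frac{2\sqrt2}{3}\,a\le a.\qedhere
\]
\end{proof}

Condition \eqref{hyp} holds for any two nonempty sets $\cB_{ic},\cB_{ij}$ with $c\ne j$ if the events are equiprobable and the imbalance is at most $\beta$. It also holds, with $\beta=1$, for every balanced instance. So the next proposition proves Theorem~\ref{thm-bal}(1) and Theorem~\ref{thm-beta}(1).

\begin{proposition}\label{prop-main}
Suppose that $\mu$ satisfies \eqref{ord}, and that \eqref{hyp} holds for $U=\cB_{ic}$ and $V=\cB_{ij}$ whenever $c\ne j$ and both sets are nonempty. Let $\vec q=\lambda\vec p$. Then for every $S\subseteq\cB$ we have $Z(S)>0$ and
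\begin{equation}\label{inv}
Z(S-N_{ij})\le Z(S)\sqrt{1+\mu(S\cap N_{ij})}\qquad\text{whenever }\cB_{ij}\ne\emptyset .
\end{equation}
\end{proposition}
\begin{proof}
We use induction on $|S|$, so assume both claims for all proper subsets of $S$.

Let $T\subsetneq S$, and let $A$ be an event with demands $X_{i_s}=j_s$ for $s=1,\dots,r$. Put $T_0=T$ and $T_s=T_{s-1}-N_{i_sj_s}$, so that $T_r=T-N(A)$. By \eqref{inv} and Proposition~\ref{prop-H},
\[
\frac{Z(T_s)}{Z(T_{s-1})}\le\sqrt{\frac{H(A,T_{s-1})}{H(A,T_s)}} .
\]
Multiplying these bounds, we obtain
\begin{equation}\label{chain}
Z(T-N(A))\le Z(T)\sqrt{H(A,T)} .
\end{equation}

Now fix $i,j$ with $\cB_{ij}\ne\emptyset$. We may assume $S\cap N_{ij}\ne\emptyset$, since otherwise \eqref{inv} is trivial. Define $S_c$ and $R$ as in Proposition~\ref{prop-var}. Then $R\subsetneq S$, so $Z(R)>0$. Put
\[
M_c=\mu(\cB_{ic}),\qquad \Lambda=1+\sum_cM_c,\qquad m_c=\mu(S_c),\qquad m=\sum_{c\ne j}m_c .
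\]
For $A\in\cB_{ic}$, let $w_A=\mu(A)/(\Lambda-M_c)$. Since $\Lambda-M_c=1+\mu(N_{ic})$, condition \eqref{ord} and Proposition~\ref{prop-H} give
\begin{equation}\label{w}
(1-p_A)w_A\ge p_AH(A,\cB-N_{ic}).
\end{equation}
In particular $w_A\ge p_A$.

Consider any $c\ne j$ with $\cB_{ic}\ne\emptyset$, and take $U=\cB_{ic}$, $V=\cB_{ij}$ and $U'=S_c$. Then $u=M_c/(\Lambda-M_c)$, $v=M_j/(\Lambda-M_j)$ and $a=m_c/(\Lambda-M_c)$. Hence
\[
1-uv=\frac{\Lambda(\Lambda-M_c-M_j)}{(\Lambda-M_c)(\Lambda-M_j)}>0,\qquad
aW=\frac{m_c}{\Lambda-M_c-M_j}\le\frac{m_c}{1+m-m_c}.
\]
So Lemma~\ref{lem} applies. For every value $c$, including $j$, let $\alpha_c=\prod_{A\in S_c}(1-\tau_A)$. As $\alpha_j\ge\gamma$, the lemma gives
\begin{equation}\label{each}
\frac{1-\alpha_c}{\alpha_j}\le\psi\Bigl(\frac{m_c}{1+m}\Bigr)\quad\text{for }c\ne j,\qquad\text{where }\psi(x)=1-\sqrt{1-x}.
\end{equation}
This bound is trivially true when $\cB_{ic}$ is empty.

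We claim that $Z(R\cup S_c)\ge\alpha_cZ(R)$ for every $c$. Add the elements of $S_c$ to $R$ one at a time. When $A$ is added, the current set $T$ is a proper subset of $S$ and is disjoint from $N_{ic}$. By \eqref{chain} and \eqref{w},
\[
q_AZ(T-N(A))\le\lambda p_A\sqrt{H(A,\cB-N_{ic})}\;Z(T)\le\tau_AZ(T).
\]
So \eqref{del} gives $Z(T\cup\{A\})\ge(1-\tau_A)Z(T)$, and the claim follows.

The function $\psi$ is convex with $\psi(0)=0$, so it is superadditive. Proposition~\ref{prop-var} and \eqref{each} now yield
\[
Z(S)\ge Z(S-N_{ij})\Bigl(1-\psi\Bigl(\frac m{1+m}\Bigr)\Bigr)=\frac{Z(S-N_{ij})}{\sqrt{1+m}}>0 .
\]
This proves \eqref{inv}. It also proves $Z(S)>0$ if $S$ contains two disagreeing events, for then a suitable pair $i,j$ exists. If $S$ is stable, then $Z(S)=\prod_{B\in S}(1-q_B)>0$.
\end{proof}

\section{Constructing the extremal formulas}

The second parts of Theorems~\ref{thm-bal} and~\ref{thm-beta} come from a single family of formulas. Its parameters are positive integers $n,n_+,n_-,\ell$ and $J\le k-1$. We first describe a \emph{core}, which is a list of short events with repetitions allowed.
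\begin{itemize}
\item There are $n$ \emph{light} events, each demanding $X_0=0$.
\item There are $n$ \emph{heavy} events. A heavy event $B$ demands $X_0=1$ and $X_{B,1}=\dots=X_{B,J}=1$.
\item For each variable $X_{B,s}$, there are $n_+$ \emph{plus} events demanding $X_{B,s}=1$, and $n_-$ \emph{minus} events demanding $X_{B,s}=0$.
\end{itemize}
Take $2\ell$ copies of the core on disjoint sets of variables. For each entry of the core with $r<k$ demands, create a \emph{block} of $k-r$ new variables. Make $\ell$ copies of that entry demand that the whole block is $0$, and make the other $\ell$ copies demand that it is $1$.

The resulting events are distinct, and form a $k$-CNF formula $\Phi$. The numbers of occurrences of the two signs are $(n,n)$ for $X_0$, $(n_++1,n_-)$ for $X_{B,s}$, and $(\ell,\ell)$ for a block variable. Write $p=2^{-k}$ and $z=p/(1-p)$.

\begin{proposition}\label{prop-ordPhi}
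The formula $\Phi$ satisfies the orderability criterion if there are positive numbers $\muh,\mul,\mu_-,\mu_+$ with
\begin{align*}
\muh&\ge z(1+n\mul)(1+n_-\mu_-)^J(1+\ell\muh), &
\mul&\ge z(1+n\muh)(1+\ell\mul),\\
\mu_-&\ge z(1+n_+\mu_++\muh)(1+\ell\mu_-), &
\mu_+&\ge z(1+n_-\mu_-)(1+\ell\mu_+).
\end{align*}
When $J=k-1$, the factor $1+\ell\muh$ may be omitted.
\end{proposition}
\begin{proof}
Give each event the weight of its type. A neighbor of $B$ disagrees with $B$ either on exactly one core variable or on exactly the block of $B$. An orderable set has no two members which disagree with $B$ on the same set of variables. So $H(B,\cB)$ is at most the product shown, with one factor for each core variable of $B$ and one for its block. When $J=k-1$, heavy events have no block.
\end{proof}

\begin{proposition}\label{prop-shPhi}
Suppose that $\Phi$ satisfies Shearer's criterion with all weights equal to $q$. Then $D=1-e^{qn_+}(1-e^{-qn_-})$ is positive, and
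\begin{equation}\label{nec}
\exp\bigl(-qnD^{-J}\bigr)>1-e^{-qn}.
\end{equation}
\end{proposition}
\begin{proof}
We work within one copy of the core, where the blocks create no edges. Let $\rho=1-q\le e^{-q}$. The plus and minus events of one variable form a complete bipartite graph, with polynomial $g=\rho^{n_+}+\rho^{n_-}-1$. Hence
\[
0<g\rho^{-n_+}=1-\rho^{-n_+}(1-\rho^{n_-})\le D .
\]
By \eqref{del}, a heavy event together with its $J$ bipartite graphs has polynomial $g^J(1-\tau)$, where $\tau=q(\rho^{n_+}/g)^J\ge qD^{-J}$. Positivity gives $\tau<1$. By \eqref{split} at $X_0$, the whole core has polynomial $g^{nJ}\bigl((1-\tau)^n+\rho^n-1\bigr)$. Thus
\[
e^{-\tau n}\ge(1-\tau)^n>1-\rho^n\ge1-e^{-qn}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-bal}(2)]
Let $L=\lfloor2^k(2\ln k-3\ln\ln k)/k\rfloor$ and $u=Lp$. Then $u\sim2\ln k/k$ and $e^{ku}\sim k^2/\ln^3k$. Take
\[
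n=n_-=\ell=L,\qquad n_+=L-1,\qquad J=k-1 .
\]
Every literal then occurs exactly $L$ times. Define the weights by
\[
L\muh=3ue^{ku},\qquad L\mul=1,\qquad L\mu_-=L\mu_+=u(1+3u).
\]
Multiply the conditions of Proposition~\ref{prop-ordPhi} by $L$. Note that $Lz=u(1+O(2^{-k}))$, $\muh=O(k^22^{-k})$ and $ku^2\to0$. The right side of the heavy condition is at most $(2+o(1))ue^{ku}$. That of the light condition is $O(u+u^2e^{ku})=O(1/\ln k)$. The other two are at most $u(1+2u+O(u^2))$. So all four conditions hold for large $k$.

Now let $\lambda=\frac12+\frac{\ln\ln k}{\ln k}$, and suppose that Shearer's criterion is satisfied with $q=\lambda p$. Then $qn=\lambda u\sim\ln k/k$ and $0<D\le e^{-\lambda u}$. Since $\lambda ku=\ln k+\frac12\ln\ln k+o(1)$, we get
\[
qnD^{-J}\ge(1-o(1))\ln^{3/2}k .
\]
The left side of \eqref{nec} is therefore $o(1/k)$, while the right side is $(1+o(1))\ln k/k$. This is a contradiction for large $k$.
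\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-beta}(2)]
Since $\lambda>\kappa(\beta)$, there are $u,v>0$ with $u=\beta v$ and $uv<1$ such that
\[
D_0=1-e^{\lambda v}(1-e^{-\lambda u})<\sqrt{\frac{1-uv}{1+u}} .
\]
Choose $K>(1+u)/(1-uv)$ and $D_1>\max(D_0,0)$ with $D_1\sqrt K<1$. We have $K-1>u(1+vK)$, so there is $K'>vK$ with $K-1>u(1+K')$.

Put $\delta=K^{-J/2}/4$. As $J$ grows, $\delta$ decays exponentially, while $\delta D_1^{-J}$ grows exponentially. So we can fix $J$ with
\begin{equation}\label{Jfix}
\exp\bigl(-\lambda\delta D_1^{-J}\bigr)<1-e^{-\lambda\delta}.
\end{equation}
With these constants fixed, let $k\to\infty$ and take
\[
\ell=1,\qquad n=\lceil\delta2^k\rceil,\qquad n_+=\lceil v2^k\rceil,\qquad n_-=\lfloor\beta(n_++1)\rfloor .
\]
The formula has imbalance at most $\beta$ and no pure literals. Define the weights by
\[
n\muh=3\delta K^J,\qquad n\mul=1,\qquad n_-\mu_-=K-1,\qquad n_+\mu_+=K'.
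\]
All four weights are $O(2^{-k})$. After multiplication by $n,n,n_-,n_+$ respectively, the conditions of Proposition~\ref{prop-ordPhi} tend to the strict inequalities
\[
3\delta K^J>2\delta K^J,\qquad 1>\delta+\tfrac3{16},\qquad K-1>u(1+K'),\qquad K'>vK .
\]
So the orderability criterion holds for large $k$. On the other hand, for $q=\lambda p$ we have $qn\to\lambda\delta$ and $D\to D_0<D_1$. By \eqref{Jfix}, the conclusion of Proposition~\ref{prop-shPhi} fails for large $k$.
\end{proof}

\section{Formulas with unrestricted imbalance}

We now prove Theorems~\ref{thm-cnf} and~\ref{thm-bias}. As before, $p=2^{-k}$ and $z=p/(1-p)$. Let $d(B)=|N(B)|$.

\begin{proposition}\label{prop-deg}
If a $k$-CNF formula satisfies the orderability criterion, then every $B$ has
\[
d(B)\le p^{-2}\qquad\text{and}\qquad\sum_{A\in N(B)}d(A)\le2kp^{-3}.
\]
\end{proposition}
\begin{proof}
We have $\mu(B)\ge p\,\mu(N(B))$, and $\mu(A)\ge p\,\mu(B)$ for each $A\in N(B)$. So $\mu(B)\ge p^2d(B)\mu(B)$, which gives the first bound.

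Next, fix a demand $X_i=j$ of $B$, and put $P=\cB_{ij}$ and $P'=N_{ij}$. Each event of $P$ is adjacent to each event of $P'$. Hence $\mu(P)\ge p|P|\mu(P')\ge p^2|P||P'|\mu(P)$, and so $|P||P'|\le p^{-2}$.

For $A\in P'$, Proposition~\ref{prop-H} and the bound $\mu\ge p$ give
\[
\mu(A)\ge p\,\mu(P)\,H(A,\cB-P)\ge p^2\mu(P)\bigl(d(A)-|P|\bigr).
\]
Summing over $P'$ and using $\mu(P)\ge p\,\mu(P')$, we get $\sum_{A\in P'}(d(A)-|P|)\le p^{-3}$. Thus $\sum_{A\in P'}d(A)\le2p^{-3}$. Now sum over the $k$ demands of $B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-cnf}]
Put $q=\lambda p=c\,p^2\ln(1/p)$.

(1) Choose $\eta>0$ with $c'=c(1+\eta)^2<1$, and let
\[
x(B)=(1+\eta)\,q\,p^{-c'p^2d(B)} .
\]
By Proposition~\ref{prop-deg}, $x(B)=O(kp)$. So $1-x(B)\ge e^{-(1+\eta)x(B)}$ for large $k$. Convexity gives $p^{-c's}\le1+sp^{-c'}$ for $s\in[0,1]$. Applying this with $s=p^2d(A)$, and using Proposition~\ref{prop-deg} again,
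\[
(1+\eta)\sum_{A\in N(B)}x(A)\le(1+\eta)^2q\bigl(d(B)+2kp^{-1-c'}\bigr)=c'p^2d(B)\ln(1/p)+O(k^2p^{1-c'}).
\]
Hence $x(B)\prod_{A\in N(B)}(1-x(A))\ge(1+\eta-o(1))q$, uniformly in $B$ and the formula. So \eqref{asym} holds for large $k$.

(2) Choose $\eta\in(0,1)$ with $c(1-\eta)>1$. Put $n=\lfloor2^k/k\rfloor$ and $a=\lfloor(1-\eta)4^k\rfloor$. The formula has a \emph{root} event demanding $X_0=1$, and $n$ \emph{middle} events $B$, each demanding $X_0=0$ and $X_B=1$. For each middle event $B$, it has $a$ \emph{leaf} events demanding $X_B=0$. Every event is padded to size $k$ with variables of its own.

Let $K=1/\eta$. Give weight $K$ to the middle events, $z(1+K)$ to the leaves, and $z(1+nK)=o(1)$ to the root. Then \eqref{ord} holds with equality at the root and the leaves. At a middle event it reads
\[
K\ge z\bigl(1+z(1+nK)\bigr)\bigl(1+az(1+K)\bigr).
\]
The right side tends to $(1-\eta)(1+K)=K-\eta$, so this holds for large $k$.

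Let $\rho=1-q$. A middle event with its leaves has polynomial $\rho^a-q$, and the whole formula has polynomial $(\rho^a-q)^n-q\rho^{an}$. If both are positive, then $q<(1-q\rho^{-a})^n\le\exp(-nqe^{qa})$. This gives $nqe^{qa}=O(k)$. However, $nq=\Theta(2^{-k})$ and $e^{qa}\sim2^{c(1-\eta)k}$, so $nqe^{qa}$ is exponentially large.
\end{proof}

\subsection{Distributions that depend on the formula}

\begin{proof}[Proof of Theorem~\ref{thm-bias}]
Let $n=2^{k-2}$. The formula has two special variables $X_0,X_1$, and $n$ \emph{clusters}, each with $k-2$ variables of its own. For each assignment to its own variables, a cluster has one event demanding that assignment together with $X_0=X_1=0$. One further event $B_0$ demands $X_0=1$ and is padded with new variables. The graph $G$ consists of $n$ disjoint cliques of size $n$, all joined to $B_0$.

Set $\mu(B_0)=1/3$, and $\mu(B)=4p=1/n$ for all other events. Every neighbor of $B_0$ disagrees with it on $X_0$ alone, so $H(B_0,\cB)=1+n$. Thus \eqref{ord} at $B_0$ reads $\frac13\ge\frac14+\frac43p$, which holds for $k\ge4$. For an event $B$ in a cluster, summing over all subsets of $N(B)$ gives
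\[
\mu(B)+H(B,\cB)\le\tfrac43(1+1/n)^n<4 .
\]
So \eqref{ord} holds at $B$ too.

Now take a product distribution with marginals in $[\epsilon,1-\epsilon]$. The probabilities in each cluster sum to $\pi=\Pr(X_0=X_1=0)\ge\epsilon^2$. Also $\lambda\Pr(B_0)\ge\lambda\epsilon^k\ge(\lambda\epsilon^2)^{k/2}\ge2^{-k^2/2}$. For the weights $\lambda\vec p$, we therefore have
\[
Z(\cB)=(1-\lambda\pi)^n-\lambda\Pr(B_0)\le e^{-k^2}-2^{-k^2/2}<0 .\qedhere
\]
\end{proof}

With $\lambda=1$, the theorem allows $\epsilon=2k2^{-k/2}$. This is optimal up to the constant in the exponent. Indeed, a formula which meets the orderability criterion under the uniform distribution is satisfiable, and has maximum degree at most $4^k$ by Proposition~\ref{prop-deg}. Let each variable agree with a fixed satisfying assignment with probability $1-4^{-k-1}$. Then every bad-event has probability at most $4^{-k-1}$, and the symmetric condition holds.

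\section{Satisfiability with bounded literal occurrence}\label{sec-L}

We close by returning to the class of formulas studied in \cite{H2}. Define
\[
D_L(t)=1-\frac{1-(1-t)^L}{(1-t)^{L-1}}=2-t-(1-t)^{1-L},\qquad t_L=1-2^{-1/L}.
\]
On $[0,1)$, the function $D_L$ decreases from $1$. It satisfies $D_L(t)>t$ exactly when $t<t_L$.

\begin{theorem}\label{thm-L}
Let $k,L\ge2$. Shearer's criterion is satisfied by every $k$-CNF formula with at most $L$ occurrences of each literal if and only if $2^{-k}\le tD_L(t)^{k-1}$ for some $t\in(0,t_L)$.
\end{theorem}
\begin{proof}
Suppose that such a $t$ exists, and put $D=D_L(t)\in(t,1)$. We show by induction on $|S|$ that $Z(S)>0$, and that $Z(S)\ge D\,Z(S-N_{ij})$ whenever $|S\cap\cB_{ij}|\le L-1$.

Let $T\subsetneq S$ and $A\notin T$. If $A$ demands $X_i=j$, then $|T\cap\cB_{ij}|\le L-1$. Removing the $k$ sets $N_{ij}$ for the demands of $A$ in turn gives $Z(T-N(A))\le D^{-k}Z(T)$. By \eqref{del}, $Z(T\cup\{A\})\ge(1-t/D)Z(T)>0$. In particular $Z(S)>0$.

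If $T$ is already disjoint from one of those $k$ sets, we save a factor $D$ and get $Z(T\cup\{A\})\ge(1-t)Z(T)$. This is the situation when the elements of $S_c$ are added to $R$ in Proposition~\ref{prop-var}. So that proposition applies with $\alpha_j=(1-t)^{L-1}$, and with $\alpha_c=(1-t)^L$ for the other value $c$. It gives $Z(S)\ge D\,Z(S-N_{ij})$.

For the converse we use a variant of the tree-like formulas of \cite{H2}. Each formula $\Theta_h$ has a root event with one \emph{open} variable, which occurs nowhere else. Let $\Theta_0$ be a single event. To form $\Theta_{h+1}$, take a new root. To each of its $k-1$ variables other than the open one, attach $2L-1$ new copies of $\Theta_h$ by their open variables. Choose the signs so that $L$ of the old roots disagree with the new root on that variable and $L-1$ agree.

Suppose that Shearer's criterion holds throughout the class. Let $\tau_h=1-Z(\Theta_h)/Z(\Theta_h-\text{root})$. By \eqref{del} and \eqref{split},
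\[
\tau_0=2^{-k},\qquad\tau_{h+1}=2^{-k}D_L(\tau_h)^{1-k}.
\]
We may also join $2L$ copies of $\Theta_h$ at their open variables, with $L$ copies of each sign. The polynomial of this formula is a positive multiple of $2(1-\tau_h)^L-1$, so $\tau_h<t_L$. Hence $\tau_h$ increases to a limit $t\le t_L$ with $2^{-k}=tD_L(t)^{k-1}$.

If $t=t_L$, then $D_L(t)=t$ and $D_L'(t)<-1$. So $tD_L(t)^{k-1}$ has negative derivative there, and a slightly smaller $t$ meets the condition.
\end{proof}

The necessary condition found in \cite{H2} has $2-(1-t)^{1-L}$ in place of $D_L(t)$, with $t$ ranging over the values that make this expression positive. Since
\[
2-(1-t)^{-L}\le D_L(t)\le2-(1-t)^{1-L},
\]
Theorem~\ref{thm-L} shows that, for large $k$, the resulting upper bound on $L$ exceeds the true threshold by at most one.

\end{document}
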